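\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nm}{n_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ho}{\hat{\omega}}

\title{The Price of Approximate Biasing Functions:\\
Minimax Rates for Learning from Several Biased Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training sets are often assembled from several sources whose selection mechanisms are only roughly known. Cl\'emen\c{c}on, Laforgue and Vogel showed that reweighting achieves an excess risk of order $1/\sqrt n$ if the biasing functions are known to within $O(1/\sqrt n)$ at every point. We determine the cost of an error of any size, measured in any $L^q$ norm. Once the samples exceed an explicit size, our upper and lower bounds match up to universal constants in the error, the sample size, the number $K$ of sources and their overlap. No eigenvalue condition is needed, and the supports of the sources may be misspecified. Under a Bernstein condition we obtain fast rates, optimal up to a logarithm in the sampling term. The upper bounds come from a new reweighting rule, based on maximum flows through the overlaps. We also show that the original rule can be worse by a factor of order $K$.
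\end{abstract}

\noindent\textbf{Keywords:} sampling bias; misspecified biasing functions; minimax rates; fast rates

\section{Introduction}

Large databases are commonly built by merging collections gathered in different places and with different equipment. Each collection favors some part of the population, so a rule trained on the merged data may perform poorly once deployed. The biased sampling models of \citet{V85} and \citet{GVW88} describe this situation. Source $k$ draws from the target distribution tilted by a biasing function $\omega_k$, and the overlaps between sources reveal how they should be weighted against each other. \citet{CL22} turned this idea into a debiased form of Empirical Risk Minimization (ERM), assuming that the $\omega_k$ are known exactly.

In applications one only has approximations $\ho_k$. The main theorem of \citet{CLV21} states that debiased ERM keeps its $1/\sqrt n$ rate if $|\ho_k-\omega_k|=O(1/\sqrt n)$ everywhere. This leaves three questions open. First, the $\omega_k$ are assumed to be bounded below on their supports, so a uniform approximation reveals these supports exactly. What happens if they are estimated? Second, the proof uses an eigenvalue condition and passes through factors that are doubly exponential in the number $K$ of sources. How much is an error in the $\omega_k$ really amplified? Third, is it optimal to use the $\ho_k$ as if they were exact?

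We answer these questions in the minimax sense. Let $\kappa$ be the mass of the overlaps that connect the sources, $\eps$ the lower bound on the nonzero values of the $\omega_k$, $r$ the dimension of the hypothesis class, and $\nm$ the size of the smallest sample. Suppose that $\max_k|\ho_k-\omega_k|$ has $L^q$ norm at most $\delta$, where $1\le q\le\infty$. For $\kappa\le1/8$, $\eps\le1/4$ and $\eps\kappa\nm\gtrsim K\log^2K$, we prove that the minimax excess risk is of order
\begin{equation}\label{eq:rate}
\min\left\{1,\ \sqrt{\frac{r+1/\kappa}{\eps\,\nm}}\;+\;\frac{\min(K,1/\kappa)^{1-1/q}}{\eps\,\kappa^{1/q}}\;\delta\right\}.
\end{equation}
Thus an approximation in $L^1$ suffices, and its error is amplified by at most $O(1/(\eps\kappa))$, however many sources there are. We also identify the corresponding fast rates. The procedure of \citet{CLV21} does not attain \eqref{eq:rate}, because a region where many of the $\ho_k$ are wrong affects it once for each source. We therefore construct weights in which the influence of every region is capped.

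Section~\ref{sec:method} presents the procedure and the two main theorems. Section~\ref{sec:ex} treats two examples, Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:ccl} lists what remains open. All proofs are in the appendices.

\section{Debiasing with Inexact Biasing Functions - Methodology}\label{sec:method}

We first recall the model and the existing guarantee, then describe the new weights and state our results. We write $Pf=\int f\,dP$, $\|\cdot\|_q$ for the norm of $L^q(P)$, and $\I_A$ for the indicator of $A$. The letters $c,C$ denote positive universal constants, which may change from line to line. As usual, risk minimizers are assumed to exist, and suprema and selections to be measurable.

\subsection{Debiased Empirical Risk Minimization}

Let $P$ be the test distribution of $z=(x,y)\in\cZ$. For $h$ in a hypothesis set $\cH$, let $\ell_h(z)=\ell(h(x),y)$. Let $h^*$ minimize $P\ell_h$ over $\cH$, and let $\cE(h)=P\ell_h-P\ell_{h^*}$ be the excess risk. We observe $K\ge2$ independent datasets. The $k$-th one consists of $n_k$ independent draws from
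\[
dP_k=\frac{\omega_k}{\Omega_k}\,dP,\qquad \Omega_k=P\omega_k ,
\]
where $\Omega_k$ is unknown. We set $n=\sum_kn_k$, $\nm=\min_kn_k$ and $S_k=\{\omega_k>0\}$. The first three assumptions are those of \citet{CLV21}.

\begin{assumption}\label{a:con}
We have $P(\bigcup_kS_k)=1$. For some $\kappa>0$, the graph $G_\kappa$ on $\{1,\dots,K\}$ that joins $k\neq l$ whenever $P(S_k\cap S_l)\ge\kappa$ is connected.
\end{assumption}

\begin{assumption}\label{a:eps}
For some $\eps>0$ and every $k$, we have $\eps\le\omega_k\le1$ on $S_k$.
\end{assumption}

\begin{assumption}\label{a:vc}
The functions $\ell_h$ take values in $[0,1]$. There are $C_\cH,r\ge1$ such that, for every probability measure $Q$ and every $\zeta\in(0,1]$, they can be covered by at most $(C_\cH/\zeta)^r$ balls of radius $\zeta$ in $L^2(Q)$.
\end{assumption}

Let $\hat P_k$ be the empirical distribution of dataset $k$, $\lambda_k=n_k/n$, and $\hat P=\sum_k\lambda_k\hat P_k$. The \emph{plug-in rule} of \citet{CLV21} minimizes $Q\ell_h$, where the probability measure $Q$ solves
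\begin{equation}\label{eq:plug}
d\hat P=\Big(\sum_{k=1}^K\frac{\lambda_k\ho_k}{Q\ho_k}\Big)\,dQ .
\end{equation}
Their Theorem~1 assumes in addition that $\sup_{k,z}|\ho_k(z)-\omega_k(z)|\le C_\omega/\sqrt n$, and that the second smallest eigenvalue of a certain Hessian is uniformly bounded below. For $n\ge n_0$ and $s>0$, it bounds the probability that the excess risk exceeds $\gamma/\sqrt n+s$ by
\begin{equation}\label{eq:old}
M_1e^{-c_1n}+M_2e^{-c_2ns^2}+M_3(\sqrt n\,s)^re^{-c_3ns^2}.
\end{equation}
The constants $\gamma,n_0,M_i,c_i$ depend on the problem and are not specified.

\subsection{Reweighting by Maximum Flows}\label{sec:algo}

Suppose that functions $\varphi_1,\dots,\varphi_K$ sum to zero and that $\varphi_k$ vanishes outside $S_k$. Then
\[
\sum_k\Omega_k\,P_k(\varphi_k/\omega_k)=\sum_kP\varphi_k=0,
\]
which is a linear equation for the $\Omega_k$ with estimable coefficients. Identities of this kind underlie bridge sampling \citep{MW96}. If $P\varphi_k=0$ for $k\notin\{1,l\}$, the equation determines $\Omega_l/\Omega_1$, and $P\varphi_1$ measures the strength of the signal. An error in the biasing functions at $z$ enters with weight $\sum_k|\varphi_k(z)|$. We therefore maximize the signal while keeping this weight at most $2$ everywhere.

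\medskip
\noindent\textbf{Flows.}
Define the estimated supports and inverse weights
\[
T_k=\{\ho_k>\eps/2\},\qquad w_k=1/\ho_k\ \text{ on }T_k,\qquad w_k=0\ \text{ elsewhere}.
\]
A \emph{route} to $l\ne1$ is a sequence of distinct sources $k_1=1,k_2,\dots,k_J=l$. We split each $T_{k_j}$ into the part that is shared with later sources and the remainder:
\[
O_j=T_{k_j}\cap\bigcup_{i>j}T_{k_i},\qquad V_j=T_{k_j}\setminus O_j .
\]
Given rates $a\in[0,1]^J$, set $g_0=0$ and, for $j=1,\dots,J$,
\begin{equation}\label{eq:flow}
\psi_j=a_j(1-g_{j-1})\I_{O_j},\qquad \chi_j=g_{j-1}\I_{V_j},\qquad g_j=g_{j-1}+\psi_j-\chi_j .
\end{equation}
The resulting \emph{flow to $l$} is $\varphi=(\varphi_1,\dots,\varphi_K)$, with $\varphi_{k_j}=\psi_j-\chi_j$ and $\varphi_k=0$ off the route. One may think of each point $z$ as a channel of capacity one, which carries $g_j(z)$ after step $j$. Source $k_j$ fills a fraction $a_j$ of the free capacity on $O_j$. It also empties the channels in $V_j$, which no later source can reach.

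\medskip
\noindent\textbf{The procedure.}
From each dataset, take three disjoint folds of size $m=\lfloor\nm/3\rfloor$, with empirical distributions $\hat P_k^{(1)},\hat P_k^{(2)},\hat P_k^{(3)}$. We say that a flow \emph{balances} source $k$ if $\hat P_k^{(1)}(w_k\varphi_k)=0$.
\begin{enumerate}
\item For each $l\ge2$, consider the flows to $l$ that balance every source outside $\{1,l\}$. Let $\varphi^l$ be one that maximizes $\hat P_1^{(1)}(w_1\varphi_1)$.
\item Set $\hat W_1=1$ and solve the linear system
\begin{equation}\label{eq:sys}
\sum_{k=1}^K\hat W_k\,\hat P_k^{(2)}(w_k\varphi_k^l)=0,\qquad l=2,\dots,K .
\end{equation}
If it is singular, or its solution is not positive, set every $\hat W_k=1$.
\item With $F_k=T_k\setminus\bigcup_{i<k}T_i$, output
\[
\hat h\in\operatorname*{argmin}_{h\in\cH}\ \sum_{k=1}^K\hat W_k\,\hat P_k^{(3)}\big(w_k\I_{F_k}\ell_h\big).
\]
\end{enumerate}
The maximum in step~1 exists by compactness, since $a=0$ is feasible. Step~3 is an ordinary weighted ERM with nonnegative weights. The only parameter used is $\eps$. Step~1 searches over up to $K!$ routes, and we make no claim of computational efficiency for large $K$.

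\subsection{Minimax Guarantees}

We replace the uniform approximation of the biasing functions by the following condition.

\begin{assumption}\label{a:app}
The functions $\ho_k\colon\cZ\to[0,1]$ are deterministic. For some $q\in[1,\infty]$ and $\delta\ge0$, the function $\Delta=\max_k|\ho_k-\omega_k|$ satisfies $\|\Delta\|_q\le\delta$.
\end{assumption}

Estimates computed from held-out data are covered by conditioning. To treat slow and fast rates together, we use the Bernstein condition \citep[see, e.g.,][]{MN06}. It always holds with $\beta=0$ and $B=1$, so it is no restriction.

\begin{assumption}\label{a:bern}
For some $\beta\in[0,1]$ and $B\ge1$, we have $P(\ell_h-\ell_{h^*})^2\le B\,\cE(h)^\beta$ for all $h\in\cH$.
\end{assumption}

The bounds are expressed through
\[
D=\min\Big(K,\frac1\kappa\Big),\qquad
\eta=\frac{D^{1-1/q}\,\delta}{\eps\,\kappa^{1/q}},\qquad
\alpha=\min\Big(\frac12,1-\frac1q\Big),\qquad
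r_\beta=r\log\big(eC_\cH(\eps\nm)^\beta\big).
\]

\begin{theorem}\label{thm:up}
There is a universal constant $C$ such that the following holds under Assumptions~\ref{a:con}, \ref{a:eps}, \ref{a:vc} and \ref{a:bern}, whenever $\eps\kappa\nm\ge CK\log^2K$ and $t\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:app}, with probability at least $1-6e^{-t}$,
\begin{equation}\label{eq:up}
\cE(\hat h)\le CB\left[\Big(\frac{r_\beta+t/\kappa}{\eps\,\nm}\Big)^{\frac1{2-\beta}}+\eta^{\frac2{2-\beta}}+\Big(\frac\delta\eps\Big)^{\frac1{1-\alpha\beta}}\right].
\end{equation}
\item[(b)] Suppose instead that the $\ho_k$ depend on the data in an arbitrary way, and always satisfy $\sup_{k,z}|\ho_k(z)-\omega_k(z)|\le\delta$. Then, with probability at least $1-6e^{-t}$, the bound \eqref{eq:up} holds with $q=\infty$ and with $t+K\log K$ in place of $t$.
\end{enumerate}
\end{theorem}

Since $\delta/\eps\le\eta$, the last term of \eqref{eq:up} matters only when $\beta>0$ and $q<2$. Integrating over $t$ shows that $\E\,\cE(\hat h)$ obeys the same bound with $t=1$.

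\medskip
\noindent\textbf{Comparison with the earlier guarantee.}
Take $\beta=0$ and $\delta=C_\omega/\sqrt n$ in part (b), and write $\underline\lambda=\nm/n$. For all $s>0$ we obtain
\[
\mathbb P\Big(\cE(\hat h)>\frac\gamma{\sqrt n}+s\Big)\le6e^{-c\,\eps\kappa\underline\lambda ns^2},
\qquad
\gamma=C\sqrt{\frac{r_0+\kappa^{-1}K\log K}{\eps\underline\lambda}}+\frac{CDC_\omega}{\eps}.
\]
This is a bound of the form \eqref{eq:old} with $M_1=M_3=0$, explicit dependence on the parameters, and no eigenvalue condition. In this regime $\eps$ need not be known either, since thresholding at $n^{-1/4}$ gives the same sets $T_k$ for large $n$. Part (a) shows further that an error $O(1/\sqrt n)$ in $L^1$ is enough for the rate $1/\sqrt n$. When $\beta=1$, the same error in $L^2$ gives the rate $(\log n)/n$.

\medskip
\noindent\textbf{Optimality.}
Each term in \eqref{eq:up} is necessary, whatever the allocation of observations among the sources.

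\begin{theorem}\label{thm:low}
Let $K\ge2$, $\kappa\in(0,1/8]$, $\eps\in(0,1/4]$, $r\ge1$, $\beta\in[0,1]$, $q\in[1,\infty]$, $\delta\ge0$ and $n_1,\dots,n_K\ge1$. There exist a loss, a class $\cH$ and functions $\ho_k$ with the following property. For every learning rule $\tilde h$ with values in $\cH$, there is a model $(P,\omega_1,\dots,\omega_K)$ that satisfies Assumptions~\ref{a:con}--\ref{a:bern} with $C_\cH=B=2$, and for which
\[
\E\,\cE(\tilde h)\ge c\,\min\left\{1,\ \Big(\frac{r+1/\kappa}{\eps\,\nm}\Big)^{\frac1{2-\beta}}+\eta^{\frac2{2-\beta}}+\Big(\frac\delta\eps\Big)^{\frac1{1-\alpha\beta}}\right\}.
\]
For $\beta=0$, the problem is binary classification with the $0$--$1$ loss.
\end{theorem}

For $\beta=0$ and fixed $C_\cH\ge2$, the two theorems give \eqref{eq:rate}. For $\beta>0$ and fixed $B\ge2$, the terms in $\delta$ still match up to constants, and the sampling terms differ only by the logarithm in $r_\beta$.

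\section{Examples}\label{sec:ex}

\subsection{Unknown Strata Scenario}

In their image acquisition experiment, \citet{CLV21} estimate the biasing functions by bounding boxes in a low-dimensional representation. Even when the true strata are boxes, such an estimate typically has uniform error $1$, so their theorem does not apply. Its $L^1$ error is small, and Theorem~\ref{thm:up} shows that not knowing the strata costs only a second-order term.

\begin{corollary}\label{cor:box}
Let $\Phi\colon\cZ\to\mathbb R^p$ be known, and let each $\omega_k$ be the indicator that $\Phi(z)$ lies in an unknown axis-parallel box. Let $\ho_k$ be the corresponding indicator for the bounding box of $\lfloor\nm/2\rfloor$ observations from source $k$. Run the procedure of Section~\ref{sec:algo} on the remaining data. Under Assumptions~\ref{a:con} and~\ref{a:vc}, if $\kappa\nm\ge CK\log^2K$, then
\[
\E\,\cE(\hat h)\le C\sqrt{\frac{r_0+1/\kappa}{\nm}}+\frac{CpK}{\kappa\,\nm}.
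\]
\end{corollary}

\subsection{Redundant Sources Scenario}

When many sources are misdescribed in the same way, the plug-in rule adds up their errors. This happens for uniformly small errors. It also happens for errors on the supports, which thresholding the $\ho_k$ does not remove.

\begin{proposition}\label{prop:plug}
Let $K\ge3$ be odd, $\delta\in(0,1]$, $q\in\{1,\infty\}$ and $n_1=\dots=n_K$. There is a classification problem with two hypotheses, satisfying Assumptions~\ref{a:con}--\ref{a:app} with $\eps=1$ and $\kappa=1/4$, on which the plug-in rule has excess risk at least $\min(1,K\delta)/24$ with probability tending to one as $n\to\infty$. For $q=1$, the $\ho_k$ are indicator functions.
\end{proposition}

On these problems $\eta\le4\delta$, so our rule has expected excess risk at most $C\delta+o(1)$. Hence Theorem~\ref{thm:up} cannot be obtained by a finer analysis of the plug-in rule.

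\section{Related Works}\label{sec:rel}

\noindent\textbf{Known Biasing Functions.}
The estimator \eqref{eq:plug} is due to \citet{V85}, and its asymptotic theory to \citet{GVW88}. \citet{CL22} proved excess risk bounds for it. More recently, \citet{M26} bounded the finite-sample error of its normalizing constants by effective resistances in the overlap graph, and gave local lower bounds of the same order. Those bounds adapt to the instance, so for $\delta=0$ they can be sharper than our worst-case control of the $\hat W_k$. \citet{KSTV26} study how many conditional samples from known subsets are needed to learn a discrete distribution. In these results the selection mechanisms are known exactly.

\medskip
\noindent\textbf{Inexact Weights.}
The closest result to ours is Theorem~1 of \citet{CLV21}. For a single sample, \citet{AL13} bound a mean when the selection probabilities are only known to lie in a range. Our lower bounds in $\delta$ use the same lack of identifiability, accumulated along a chain of sources. It is known that curvature of the risk reduces the effect of errors in estimated weights or other nuisance parameters \citep{FS23,vdL26}. The additional difficulty here is that the errors spread from source to source through the unknown $\Omega_k$.

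\medskip
\noindent\textbf{Estimating Equations and Flows.}
Linear equations for normalizing constants, with freely chosen test functions, appear in \citet{MW96}. The analysis of \citet{M26} associates an electrical current with the plug-in estimator. We instead use flows with a capacity constraint, in the tradition of \citet{FF56}, and place the capacities on the points of $\cZ$. To our knowledge, the family \eqref{eq:flow} and its analysis are new. The localization argument of Lemma~\ref{lem:ep} is standard and follows \citet{GG01} and \citet{MN06}.

\section{Conclusion}\label{sec:ccl}

We have determined the worst-case cost of approximating the biasing functions, for every $L^q$ norm and every Bernstein exponent, and given a weighted ERM that attains it. Several points remain open. We do not claim that the condition $\eps\kappa\nm\gtrsim K\log^2K$ is optimal, nor the term $K\log K$ in Theorem~\ref{thm:up}(b). A logarithmic gap remains in the sampling term when $\beta>0$. Finally, it would be useful to compute flows of the same quality in time polynomial in $K$.

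\appendix

\section{Proof of Theorem \ref{thm:up}}

We prove both parts together. In part (b), we set $\Delta\equiv\delta$ and $q=\infty$. Let
\[
N=\eps m,\qquad \sigma=(\kappa N)^{-1/2},\qquad \Lambda=t+K\log K,\qquad b=2\Delta/\eps .
\]
Since $\cE\le1$, the claim is trivial unless the bracket in \eqref{eq:up} is small. Using also the sample size condition and $m\ge\nm/6$, we may assume that
\begin{equation}\label{eq:small}
\eta\le c_0,\qquad (r_\beta+t)/N\le c_0,\qquad \sigma^2(t+K\log^2K)\le c_0,
\end{equation}
where $c_0\le1/4$ is a universal constant that we may take as small as needed.

\medskip
\noindent\textbf{Supports and weights.}
The sets $T_k$ and $S_k$ coincide on $\{b<1\}$. In particular $T_k=S_k$ in part (b). So in both parts, the function $b$, the sets $T_k$ and the family of flows are deterministic.

If $q<\infty$, Markov's inequality gives $P(b\ge1)\le(2\delta/\eps)^q\le(2\eta)^q\kappa\le\kappa/2$. If $q=\infty$, then $P(b\ge1)=0$. Since $P(S_k)\ge\kappa$, it follows that
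\begin{equation}\label{eq:supp}
\Omega_k\le P(S_k)\le2P(T_k),\qquad P(T_k\cap T_l)\ge\kappa/2\ \text{ for every edge $\{k,l\}$ of }G_\kappa .
\end{equation}
The deterministic functions $w_k^\pm=\I_{T_k}/\max(\omega_k\mp\Delta,\eps/2)$ satisfy $w_k^-\le w_k\le w_k^+$. On $T_k$ we have $\eps/2<\omega_k+\Delta$, so both denominators lie within $\Delta$ of $\omega_k$. Therefore
\begin{equation}\label{eq:br}
0\le w_k^\pm\le2/\eps,\qquad |\omega_kw_k^\pm-1|\le b\ \text{ on }T_k .
\end{equation}

\medskip
\noindent\textbf{Bias and variance of a flow.}
For a flow $\varphi$ to $l$, define
\[
d(\varphi)=\sum_{k\notin\{1,l\}}|P\varphi_k|,\qquad
M(\varphi)=\max\{\kappa,\ P\varphi_1+d(\varphi)\},\qquad
A(\varphi)=\sum_k\Omega_kP\big((1+b)|\varphi_k|\big).
\]
The next lemma shows that the variance proxy $A$ does not grow with the length of the route.

\begin{lemma}\label{lem:geo}
For every flow, $\sum_k\varphi_k=0$ and $|\varphi_k|\le\I_{T_k}$. Moreover,
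\[
\sum_kP(b|\varphi_k|)\le4\eta M(\varphi),\qquad A(\varphi)\le19M(\varphi).
\]
\end{lemma}

\begin{proof}
Write $M=M(\varphi)$. By induction, $0\le g_j\le1$. The sets $V_1,\dots,V_J$ partition $\bigcup_jT_{k_j}$, and all the functions in \eqref{eq:flow} vanish outside this union. Set $\iota(z)=i$ for $z\in V_i$. Then $\iota>j$ on $O_j$, and \eqref{eq:flow} gives
\begin{equation}\label{eq:g}
g_j(z)=\I_{\{\iota(z)>j\}}\sum_{i\le j}\psi_i(z).
\end{equation}
Thus $\sum_k\varphi_k=g_J=0$, and $\Psi:=\sum_j\psi_j=\sum_j\chi_j\le1$. As $O_j$ and $V_j$ are disjoint, we have $|\varphi_{k_j}|=\psi_j+\chi_j\le\I_{T_{k_j}}$ and $\sum_k|\varphi_k|=2\Psi$.

For $j<J$ we have $Pg_j=\sum_{i\le j}P\varphi_{k_i}\le M$. Since $\psi_j\le g_j$ and $\chi_j\le g_{j-1}$, all the numbers $P\psi_j$ and $P\chi_j$ are at most $M$. Hence $P\Psi\le\min(1,KM)\le DM$, because $M\ge\kappa$. By H\"older's inequality and $\Psi\le1$,
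\[
\sum_kP(b|\varphi_k|)=2P(b\Psi)\le\frac{4\delta}\eps(DM)^{1-1/q}\le4\eta M .
\]

Next let $\rho_j=(1-g_{j-1})\I_{O_j}$, so that $\psi_j=a_j\rho_j$ and $P(O_j)\le P\rho_j+M$. The product $\psi_j(z)\rho_j(z')$ is symmetric in $(z,z')$. We may thus restrict its integral to $\iota(z')\le\iota(z)$ at the cost of a factor $2$. By \eqref{eq:g},
\[
\sum_jP\psi_j\,P\rho_j\le2\sum_j\iint\psi_j(z)\,\I_{\{j<\iota(z')\le\iota(z)\}}\,dP(z)\,dP(z')
=2\sum_iP(V_i)\,Pg_{i-1}\le2M .
\]
It follows that $\sum_jP(O_j)P\psi_j\le2M+M\,P\Psi\le3M$. Since $\chi_1=0$, $O_J=\emptyset$ and $P\chi_j\le P\psi_j+|P\varphi_{k_j}|$, we also get $\sum_jP(O_j)P\chi_j\le3M+d(\varphi)\le4M$. Finally, $\sum_jP(V_j)(P\psi_j+P\chi_j)\le2M$. Adding these three bounds gives
\[
\sum_kP(T_k)\,P|\varphi_k|\le9M .
\]
By \eqref{eq:supp} and $\Omega_k\le1$, we conclude that $A(\varphi)\le18M+4\eta M\le19M$.
\end{proof}

\noindent\textbf{Uniform control of the flows.}
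For $i=1,2$, let
\[
\mu_k^{(i)}(\varphi)=\Omega_k\hat P_k^{(i)}(w_k\varphi_k),\qquad \xi_k^{(i)}(\varphi)=\mu_k^{(i)}(\varphi)-P\varphi_k .
\]

\begin{lemma}\label{lem:unif}
Let $\theta=4\eta+40\sigma\sqrt\Lambda$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:event}
\sum_k|\xi_k^{(i)}(\varphi)|\le\theta M(\varphi)\qquad\text{for every flow $\varphi$ and }i=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, a flow $\varphi$ and signs $s\in\{-1,1\}^K$. Let $\tilde w_k$ equal $w_k^+$ where $s_k\varphi_k>0$, and $w_k^-$ elsewhere. Then
\[
\sum_ks_k\xi_k^{(i)}(\varphi)\le X:=\sum_ks_k\big(\Omega_k\hat P_k^{(i)}(\tilde w_k\varphi_k)-P\varphi_k\big),
\]
and $X$ does not involve the $\ho_k$ except through the deterministic sets $T_k$ and function $\Delta$. By \eqref{eq:br}, $\E X\le\sum_kP(b|\varphi_k|)$. Up to an additive constant, $X$ is a sum of independent variables bounded by $2/N$ in absolute value, and
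\[
\operatorname{Var}X\le\frac1m\sum_k\Omega_kP(\omega_k\tilde w_k^2\varphi_k^2)\le\frac{2A(\varphi)}N .
\]
Bernstein's inequality gives $X\le\E X+2\sqrt{A(\varphi)u/N}+3u/N$ with probability at least $1-e^{-u}$. Since $1/N=\kappa\sigma^2$, on that event
\begin{equation}\label{eq:bern}
\sum_ks_k\xi_k^{(i)}(\varphi)\le\sum_kP(b|\varphi_k|)+\sigma\sqrt u\,\big(A(\varphi)+\kappa\big)+3\kappa\sigma^2u .
\end{equation}
Take $u=t+K\log(4K)\le3\Lambda$. We apply a union bound over the two folds, the at most $K^K$ routes, the signs, and the rates $a\in\{0,1\}^J$. With probability at least $1-2e^{-t}$, the right side of \eqref{eq:bern} then bounds $\sum_k|\xi_k^{(i)}(\varphi)|$ for all flows with rates in $\{0,1\}$.

Now let $\varphi$ have arbitrary rates $a$. Let $\varphi'$ be the random flow on the same route whose rates are independent Bernoulli variables $a_j'$ with means $a_j$. Since $a_j'$ is independent of $g_{j-1}'$, induction in \eqref{eq:flow} shows that $\psi_j',\chi_j',g_j'$ have means $\psi_j,\chi_j,g_j$. Thus $\varphi_k$ is the mean of $\varphi_k'$, and $|\varphi_k|$ is the mean of $|\varphi_k'|$. The quantity $\sum_k|\xi_k^{(i)}(\varphi)|$ is convex in $\varphi$, and the right side of \eqref{eq:bern} is affine in $(|\varphi_k|)_k$. Averaging therefore extends the bound to $\varphi$. Lemma~\ref{lem:geo} and $\sigma^2u\le1$ show that it is at most $(4\eta+23\sigma\sqrt u)M(\varphi)\le\theta M(\varphi)$.
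\end{proof}

From now on, we take $c_0$ small enough that $\theta\le1/100$.

\medskip
\noindent\textbf{The selected flows.}
Step~1 maximizes $\mu_1^{(1)}(\varphi)$, since $\Omega_1$ is a positive constant. Let $\tau_l=\mu_1^{(1)}(\varphi^l)$.

\begin{lemma}\label{lem:sel}
On the event \eqref{eq:event}, we have $\tau_l\ge M(\varphi^l)/16$ for every $l\ge2$.
\end{lemma}

\begin{proof}
We first build a competitor for step~1. As its route, take a path from $1$ to $l$ in $G_\kappa$. By \eqref{eq:supp}, $P(O_j)\ge\kappa/2$ for $j<J$. Choose $a_1$ so that $P\varphi_1=Pg_1=\kappa/8$.

Let $1<j<J$. Suppose that $a_1,\dots,a_{j-1}$ have been chosen so that $k_2,\dots,k_{j-1}$ are balanced and $Pg_{j-1}\le\kappa/4$. Later rates do not affect these properties. Provisionally set $a_i=0$ for $i>j$. As $a_j$ goes from $0$ to $1$, $Pg_j$ increases continuously from at most $\kappa/4$ to at least $P(O_j)$. Let $\bar a$ be the value at which $Pg_j=\kappa/2$. For $a_j\in[0,\bar a]$,
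\[
d(\varphi)\le\sum_{1<i<j}|\xi_{k_i}^{(1)}(\varphi)|+|Pg_j-Pg_{j-1}|+Pg_j\le\theta M(\varphi)+\kappa .
\]
Hence $M(\varphi)\le2\kappa$ and $\sum_k|\xi_k^{(1)}(\varphi)|\le\kappa/50$ throughout this range. At $a_j=0$ we have $\varphi_{k_j}\le0$, so $\mu_{k_j}^{(1)}(\varphi)\le0$. At $a_j=\bar a$ we have $\mu_{k_j}^{(1)}(\varphi)\ge\kappa/4-\kappa/50>0$. Some intermediate value therefore balances $k_j$. For this value, $Pg_j\le\kappa/8+\kappa/50\le\kappa/4$, and the induction continues.

The final flow balances every source outside $\{1,l\}$ and has $M(\varphi)\le2\kappa$. This is immediate when $J=2$. Consequently $\tau_l\ge\kappa/8-\kappa/50\ge\kappa/16$.

Since $\varphi^l$ balances the same sources, \eqref{eq:event} gives $P\varphi_1^l+d(\varphi^l)\le\tau_l+\theta M(\varphi^l)$. Therefore $M(\varphi^l)\le\max\{\kappa,\tau_l/(1-\theta)\}\le16\tau_l$.
\end{proof}

\noindent\textbf{The normalizing constants.}
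Define the relative errors $y_k=\hat W_k\Omega_1/\Omega_k-1$, and note that $y_1=0$.

\begin{lemma}\label{lem:W}
On the event \eqref{eq:event}, system \eqref{eq:sys} has a unique solution, which is positive, and $\max_k|y_k|\le32\theta$. In part (a), outside a further event of probability at most $2e^{-t}$ that depends only on the first two folds,
\[
\Big(\sum_kP(F_k)\,y_k^2\Big)^{1/2}\le C(\eta+\sigma\sqrt t).
\]
\end{lemma}

\begin{proof}
After multiplication by $\Omega_1$, equation $l$ reads $\sum_k(1+y_k)\mu_k^{(2)}(\varphi^l)=0$. Since $\sum_kP\varphi_k^l=0$, the system is equivalent to $y=v+Ry$, where for $k,l\ge2$
\[
v_l=\frac1{\tau_l}\sum_{j=1}^K\xi_j^{(2)}(\varphi^l),\qquad
R_{lk}=\frac{\mu_k^{(2)}(\varphi^l)}{\tau_l}+\I_{\{k=l\}} .
\]
If fold 2 were replaced by fold 1, row $l$ of $R$ would vanish off the diagonal, and its diagonal entry would be $\sum_j\xi_j^{(1)}(\varphi^l)/\tau_l$. By \eqref{eq:event} and Lemma~\ref{lem:sel}, it follows that
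\[
\sum_{k\ge2}|R_{lk}|\le\frac{3\theta M(\varphi^l)}{\tau_l}\le48\theta\le\frac12,\qquad |v_l|\le16\theta .
\]
The solution is thus unique, and $\max_k|y_k|\le2\max_k|v_k|\le32\theta<1/2$. This gives positivity, and also
\begin{equation}\label{eq:y}
|y_l|\le|v_l|+96\,\theta\max_k|v_k| .
\end{equation}

Now consider part (a). Let $X_l=|\sum_k\xi_k^{(2)}(\varphi^l)|/M(\varphi^l)$, so that $|v_l|\le16X_l$ on the event \eqref{eq:event}. The flow $\varphi^l$ depends only on fold 1. We condition on that fold and apply \eqref{eq:bern} with all signs equal. By Lemma~\ref{lem:geo}, for every $u>0$,
\[
\mathbb P\big(X_l>4\eta+20\sigma\sqrt u+3\sigma^2u\big)\le2e^{-u}.
\]
Integrating and using $\sigma^2t\le1$, we get $(\E X_l^{2t})^{1/(2t)}\le C(\eta+\sigma\sqrt t)$. Since $\sum_lP(F_l)\le1$, Minkowski's inequality gives the same moment bound for $(\sum_{l\ge2}P(F_l)X_l^2)^{1/2}$. By Markov's inequality, this variable is at most $C(\eta+\sigma\sqrt t)$ with probability at least $1-e^{-t}$.

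A union bound also gives $\max_lX_l\le C(\eta+\sigma\sqrt{t+\log K})$ with probability at least $1-e^{-t}$. On that event,
\[
\theta\max_lX_l\le C\Big(\eta+\sigma^2\sqrt{\Lambda(t+\log K)}\Big)\le C(\eta+\sigma\sqrt t),
\]
because $\Lambda(t+\log K)\le Ct(t+K\log^2K)\le Ct/\sigma^2$ by \eqref{eq:small}. Inserting both bounds into \eqref{eq:y} finishes the proof.
\end{proof}

\noindent\textbf{A weighted empirical process.}

\begin{lemma}\label{lem:ep}
Let $(Z_i)$ be finitely many independent variables, and let $\pi_i\colon\cZ\to[0,3/N]$ be deterministic. Set $\hat Qg=\sum_i\pi_i(Z_i)g(Z_i)$ and $Qg=\E\hat Qg$, and suppose that $Q1\le3$. Let $\mathcal G$ be a class of $[0,1]$-valued functions that contains $0$ and satisfies the covering bound of Assumption~\ref{a:vc}. Let $s\in(0,1]$ and $\Gamma=t+r\log(eC_\cH/s)$. With probability at least $1-e^{-t}$, for all $g\in\mathcal G$,
\[
|\hat Qg-Qg|\le C\Big(s+\sqrt{Qg^2}\Big)\sqrt{\Gamma/N}+C\,\Gamma/N .
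\]
\end{lemma}

\begin{proof}
Fix $v\ge s$. All suprema below are over $\{g\in\mathcal G:Qg^2\le v^2\}$. With independent Rademacher signs $\epsilon_i$, put
\[
\mathfrak R=\E\sup\Big|\sum_i\epsilon_i\pi_i(Z_i)g(Z_i)\Big|,\qquad \hat v^2=s^2\hat Q1+\sup\hat Qg^2 .
\]
Given the $Z_i$, the Rademacher process is sub-Gaussian for $\sqrt{3/N}$ times the $L^2(\hat Q)$ distance. Since $\hat Q1\le\hat v^2/s^2$, the covering number in $L^2(\hat Q)$ at radius $\zeta\le\hat v$ is at most $(C_\cH\hat v/(s\zeta))^r$. Dudley's entropy bound gives $\mathfrak R\le C\sqrt{\Gamma/N}\,\E\hat v$. By symmetrization and contraction, $\E\hat v^2\le4v^2+8\mathfrak R$. Solving for $\mathfrak R$ yields $\mathfrak R\le C(v\sqrt{\Gamma/N}+\Gamma/N)$.

We now use Talagrand's inequality \citep{Ma00}. Let $Y$ be the supremum of the absolute values of a family of sums of independent centered variables. If the summands are bounded by $L$ and each sum has variance at most $V$, then $Y\le2\E Y+C(\sqrt{Vu}+Lu)$ with probability at least $1-e^{-u}$. For $Y=\sup|\hat Qg-Qg|$, we have $\E Y\le2\mathfrak R$, $L=3/N$ and $V=3v^2/N$. A union bound over $v=2^js$ for $0\le j\le\lceil\log_2(2/s)\rceil$, with $u=C\Gamma$, proves the claim.
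\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:up}.}
We work on the events of Lemmas~\ref{lem:unif} and~\ref{lem:W}. In part (a), we condition on the first two folds and set $\bar y_k=|y_k|$. In part (b), we do not condition, and we set $\bar y_k=32\theta$. In both cases the $\bar y_k$ are then fixed numbers, with $|y_k|\le\bar y_k\le1/2$. Define $\bar y=\sum_k\bar y_k\I_{F_k}$ and
\[
\hat Q^\pm g=\sum_k(1\pm\bar y_k)\,\Omega_k\hat P_k^{(3)}(w_k^\pm\I_{F_k}g).
\]
By \eqref{eq:br}, the mean measures $Q^\pm$ satisfy
\begin{equation}\label{eq:dens}
|dQ^\pm/dP-1|\le\bar y+2b .
\end{equation}
This also holds outside $\bigcup_kT_k$, where $b\ge1$ almost everywhere. In particular $Q^\pm1\le3$, and the weights in $\hat Q^\pm$ are at most $3/N$. We apply Lemma~\ref{lem:ep} with $s=N^{-\beta/2}$ twice: to $\hat Q^-$ and the positive parts of the functions $\ell_h-\ell_{h^*}$, and to $\hat Q^+$ and their negative parts. The total failure probability is at most $6e^{-t}$.

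Let $f=\ell_{\hat h}-\ell_{h^*}$ and $\cE=Pf$. After multiplication by $\Omega_1$, the measure used in step~3 lies between $\hat Q^-$ and $\hat Q^+$. It gives $f$ a nonpositive integral, so $\hat Q^-f_+\le\hat Q^+f_-$. Hence
\[
\cE\le(P-\hat Q^-)f_++(\hat Q^+-P)f_- .
\]
By \eqref{eq:dens} and $|f|\le1$, we have $Q^\pm f^2\le2Pf^2+2P(b|f|)$. Combining \eqref{eq:dens}, Lemma~\ref{lem:ep}, the Cauchy--Schwarz inequality and $\sqrt{xx'}\le x+x'$, we obtain
\[
\cE\le C\Big[\big(\|\bar y\|_2+\sqrt{\Gamma/N}\big)\|f\|_2+P(b|f|)+s\sqrt{\Gamma/N}+\Gamma/N\Big].
\]
Here $1\le\Gamma\le t+r_\beta\le N$. Thus $s\le(\Gamma/N)^{\beta/2}$, and each of the last two terms is at most $(\Gamma/N)^{1/(2-\beta)}$, because $(1+\beta)(2-\beta)\ge2$. H\"older's inequality and $|f|\le1$ give $P(b|f|)\le(2\delta/\eps)(Pf^2)^\alpha$.

Let $\varrho=\eta+\sqrt{(r_\beta+t/\kappa)/N}$, with $\Lambda$ in place of $t$ in part (b). We have $\|\bar y\|_2\le C\varrho$, by Lemma~\ref{lem:W} in part (a) and by the definition of $\theta$ in part (b). Assumption~\ref{a:bern} now yields
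\[
\cE\le C\Big[\varrho\,B^{1/2}\cE^{\beta/2}+\frac\delta\eps\,B^\alpha\cE^{\alpha\beta}+\varrho^{2/(2-\beta)}\Big].
\]
We bound the bracket by three times its largest term and solve for $\cE$. The exponents $2/(2-\beta)$ and $1/(1-\alpha\beta)$ lie in $[1,2]$, so the constants remain universal and the power of $B$ is at most one. This proves \eqref{eq:up}.\qed

\section{Proof of Theorem \ref{thm:low}}

It suffices to obtain each term separately, truncated at $1$, and then keep the construction for the largest one. All the constructions share one template. Labels are $\pm1$, predictions lie in $[-1,1]$, and $\ell(\hat y,y)=(1-y\hat y)/2$. There are $d\le r$ special inputs $x_1,\dots,x_d$, with atoms $z_j^\pm=(x_j,\pm1)$. All other atoms have different inputs. For some $a\in(0,1]$, the class $\cH$ consists of the $2^d$ rules that equal $\pm a$ on the special inputs and $1$ elsewhere. Assumption~\ref{a:vc} holds with $C_\cH=2$. If $h$ differs from $h^*$ exactly on $\{x_j:j\in I\}$, then
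\[
\cE(h)=a\sum_{j\in I}|P(z_j^+)-P(z_j^-)|,\qquad
P(\ell_h-\ell_{h^*})^2=a^2\sum_{j\in I}\big(P(z_j^+)+P(z_j^-)\big).
\]
We shall always have $a=1$ when $\beta=0$.

When $d=1$, we drop the index $j$ and use the following \emph{two-point bound}. Suppose that $P(z^+)-P(z^-)$ is at least $g>0$ in one model and at most $-g$ in another. Suppose also that the laws of the data have Kullback--Leibler divergence at most $1/2$. With $a=g^{\beta/(2-\beta)}$ we have $a^2=(ag)^\beta$, so Assumption~\ref{a:bern} holds. By Pinsker's inequality, any rule errs with probability at least $1/4$ in one of the models. Its expected excess risk there is at least $g^{2/(2-\beta)}/4$.

\medskip
\noindent\textbf{The term in $\eta$.}
Assume $\delta>0$. Let $J=\min(K,\lfloor1/(4\kappa)\rfloor)\ge2$, so that $D/16\le J-1\le D$. Consider atoms $z_0=z^-,z_1,\dots,z_{J-1},z_J=z^+$. Let the probability measure $\nu$ give mass $2\kappa$ to each inner atom and equal masses to $z_0$ and $z_J$. These two masses are at least $1/4$. Set
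\[
\gamma=\min\Big\{\frac{\delta}{16\eps(\kappa D)^{1/q}},\ \frac1{4(J-1)}\Big\}.
\]
For $k\le J$, let $S_k=\{z_{k-1},z_k\}$ and $u_k=(2k-1-J)\gamma$. For $k>J$, let $S_k=\{z_0\}$ and $u_k=u_1$. Define $U(z_0)=u_1$, $U(z_J)=u_J$, and $U(z_j)=(2j-J)\gamma$ for $0<j<J$. The two models, and their common approximation, are
\[
dP^\pm\propto e^{\pm U}d\nu,\qquad \omega_k^\pm=2\eps\,e^{\pm(u_k-U)}\I_{S_k},\qquad \ho_k=2\eps\,\I_{S_k}.
\]
In both models $P_k=\nu(\cdot\mid S_k)$, so the data have the same law.

Since $|U|\le1/4$, we have $1/2\le dP^\pm/d\nu\le2$, and Assumption~\ref{a:con} holds. On $S_k$, the quantity $|u_k-U|$ equals $\gamma$ at inner atoms and $0$ at $z_0$ and $z_J$. This gives Assumption~\ref{a:eps}. It also shows that $\Delta\le4\eps\gamma$ and that $\Delta$ vanishes off the inner atoms, whose total mass is at most $4\kappa D$. Hence $\|\Delta\|_q\le16\eps\gamma(\kappa D)^{1/q}\le\delta$. Finally,
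\[
\pm\big(P^\pm(z^+)-P^\pm(z^-)\big)\ge\tfrac12e^{-1/4}\sinh\big((J-1)\gamma\big)\ge\frac{(J-1)\gamma}4\ge c\min(1,\eta),
\]
and the two-point bound applies.

\medskip
\noindent\textbf{The term in $\delta/\eps$.}
This term is dominated by the previous one if $q\ge2$. So assume $\delta>0$ and $q<2$, in which case $\alpha=1-1/q$. Let
\[
x=\min\{1,\delta/(2\eps)\}^{1/(1-\alpha\beta)},\qquad p=x^\beta,\qquad \gamma=x^{1-\beta}/2,\qquad a=d=1 .
\]
On three atoms $(z^-,z_*,z^+)$, take $\ho_k\equiv2\eps$ and
\[
P^\pm=\Big(\frac{p(1\mp\gamma)}2,\ 1-p,\ \frac{p(1\pm\gamma)}2\Big),\qquad
\omega_k^\pm=2\eps\Big(\frac1{1\mp\gamma},\ 1,\ \frac1{1\pm\gamma}\Big)\quad\text{for all }k .
\]
Assumptions~\ref{a:con} and~\ref{a:eps} hold, and $\|\Delta\|_q\le4\eps\gamma p^{1/q}=2\eps x^{1-\alpha\beta}\le\delta$. The wrong hypothesis has excess risk $p\gamma=x/2$. Its second moment is $p\le2(x/2)^\beta$, so Assumption~\ref{a:bern} holds with $B=2$. The data have the same law in both models. Any rule therefore has expected excess risk at least $x/4$ in one of them.

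\medskip
\noindent\textbf{The term in $1/\kappa$.}
In the last two constructions, $\ho_k=\omega_k$, and the sources are labeled so that $n_1=\nm$. On $(z^-,z_*,z^+)$, take $\gamma\le1/2$ and
\[
P^\pm\propto(1\mp\gamma,\ 4\kappa,\ 1),\qquad \omega_1=(1,\eps,0),\qquad \omega_k=(0,1,1)\ \text{ for }k\ge2 .
\]
The normalizing sum is at most $3$. Hence $P^\pm(z_*)\ge\kappa$, and we may take $g=\gamma/3$. Only $P_1$ depends on the sign. It is a Bernoulli law with odds $4\kappa\eps/(1\mp\gamma)$, so the divergence between the laws of the data is at most $Cn_1\kappa\eps\gamma^2$. The two-point bound applies with $\gamma=c\min\{1,(\kappa\eps n_1)^{-1/2}\}$.

\medskip
\noindent\textbf{The term in $r$.}
Let $d=\lfloor r\rfloor$, $\gamma=c\min\{1,\sqrt{d/(\eps n_1)}\}$ and $a=\gamma^{\beta/(2-\beta)}$. For $s\in\{-1,1\}^d$, set
\[
P^s(z_*)=\frac12,\qquad P^s(z_j^\pm)=\frac{1\pm s_j\gamma}{4d}.
\]
Let $\omega_1$ equal $1$ at $z_*$ and $\eps$ elsewhere, and let $\omega_k=\I_{\{z_*\}}$ for $k\ge2$. Assumptions~\ref{a:con} and~\ref{a:eps} hold. A rule with the wrong sign on a fraction $x$ of the special inputs has excess risk $a\gamma x/2$. Its second moment is $a^2x/2\le(a\gamma x/2)^\beta$, so Assumption~\ref{a:bern} holds.

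Changing one sign changes only $P_1$. The resulting divergence between the laws of the data is at most $Cn_1\eps\gamma^2/d\le1/2$, provided $c$ is small. Following Assouad's argument \citep[Chapter~2]{T09}, draw $s$ uniformly. By Pinsker's inequality, any rule misses each sign with probability at least $1/4$. Its average excess risk is thus at least $a\gamma/8=\gamma^{2/(2-\beta)}/8$.\qed

\section{Proofs for Section \ref{sec:ex}}

\noindent\textbf{Proof of Corollary \ref{cor:box}.}
Here $\eps=1$, and $\ho_k\le\omega_k$ almost surely. A new draw from $P_k$ falls outside the bounding box only if it is the strict minimum or maximum in some coordinate. By exchangeability, this has probability at most $2p/(\lfloor\nm/2\rfloor+1)\le4p/\nm$. Since $\|\omega_k-\ho_k\|_1=\Omega_kP_k(\ho_k=0)$, we get $\E\|\Delta\|_1\le4pK/\nm$. We now condition on the boxes and apply Theorem~\ref{thm:up}(a) with $\beta=0$, $q=1$ and $\delta=\|\Delta\|_1$. The bound is affine in $\delta$, so taking expectations gives the result.\qed

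\medskip
\noindent\textbf{Proof of Proposition \ref{prop:plug}.}
Write $K=2J+1$ and $g=\min(1,J\delta)/16$. Let $(v,p)=(\delta,1/2)$ if $q=\infty$, and $(v,p)=(1,\delta/2)$ if $q=1$. In both cases $Jvp=J\delta/2>4g$.

Let $P$ give masses $1/2-g$, $p$ and $1/2+g-p$ to atoms $z_0,z_1,z_2$ with labels $-1,1,1$. Let $\cH$ consist of the two constant classifiers, with the $0$--$1$ loss. Take $\omega_k=\I_{\{z_0\}}$ for $k\le J$, $\omega_k=\I_{\{z_1,z_2\}}$ for $J<k\le2J$, and $\omega_K\equiv1$. Let $\ho_k=\omega_k$, except that $\ho_k(z_1)=v$ for $k\le J$. The stated assumptions hold.

Let $Q$ be any solution of \eqref{eq:plug}, and put $Q_i=Q(z_i)$ and $X=JvQ_1/(Q_0+vQ_1)$. Note that $X\ge JvQ_1$. Evaluating \eqref{eq:plug} at $z_0$ and at $z_1$ gives
\[
X=Q_0-\hat P_K(z_0),\qquad \sum_{k>J}\hat P_k(z_1)=X+\frac{JQ_1}{1-Q_0}+Q_1 .
\]
If $Q_0\le1/2$, these identities imply
\[
\sum_{k>J}\hat P_k(z_1)\le X+3JQ_1\le\frac{4X}v\le\frac4v\Big(\frac12-\hat P_K(z_0)\Big).
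\]
As $n\to\infty$, the left side converges in probability to a limit at least $Jp$, and the right side to $4g/v<Jp$. With probability tending to one, every solution therefore has $Q_0>1/2$. The plug-in rule then predicts $-1$, and its excess risk is $2g\ge\min(1,K\delta)/24$.\qed

\end{document}
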